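\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\interior}{\operatorname{int}}

\title{Homogeneous Nonovershooting Stabilizers on Cones\\ May Need Exponentially Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence and the order of homogeneous nonovershooting stabilizers are studied for a controllable linear plant with a convex safe cone. Such a controller, static or dynamic, makes the closed loop finite-time stable and homogeneous of negative degree with respect to a linear dilation. It also provides an invariant homogeneous cone of safe states with nonempty interior. Plants with $n$ states and $n$ independent linear constraints are constructed for which such controllers exist, but every resulting closed loop has more than $2^{n/6-2}$ states. An upper bound $2^{O(n)}$ is proved for the same class of constraints. For polyhedral cones, existence is equivalent to the feasibility of a one-parameter family of linear inequalities. For semialgebraic cones, and for arbitrary convex cones in the single-input case, it is equivalent to a zero-free sector condition.
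\end{abstract}

\section{Introduction}

Nonovershooting stabilization asks for convergence to a set-point on the boundary of the safe set \cite{KB}. For linear plants, nonovershooting linear controllers can be obtained by a suitable choice of poles and eigenvectors \cite{DB}, \cite{SN}. They converge exponentially. A standard way to obtain finite-time convergence is to make the closed loop homogeneous of negative degree \cite{BB}, \cite{Pol}. Without state constraints, a static feedback does this for every controllable linear plant \cite{ZPEP}; see \cite{LPE} for recent work on switched plants.

Polyakov and Krstic combined the two requirements, first for an integrator chain with one constraint \cite{PK1} and then for multi-input plants \cite{PK}. Under a Metzler-type condition, \cite[Theorem 5.1]{PK} converts a linear stabilizer with an invariant cone $\{Hx\geq 0\}$, $\det H\neq 0$, into a static homogeneous stabilizer. The conversion bends the invariant cone. A linear constraint is shown there to survive if its normal is a left eigenvector of the generator of the dilation. Other constraints may be violated on the bent cone. This leaves open whether the restriction comes from the particular design or from homogeneity itself, and whether another dilation or a few additional controller states can remove it.

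The known limitations are of a different kind. Controllability under state constraints \cite{HC}, \cite{EC} and the minimal times that such constraints impose \cite{LTZ} are open-loop properties. Stabilizable systems without a homogeneous stabilizer were found in \cite{SA}, but they are nonlinear. The closest analogue of our result is in realization theory, where positivity can force a large state dimension \cite{BF}. We know of no earlier existence criterion or order bound for homogeneous nonovershooting stabilizers with a general conic safe set.

We allow every linear dilation, every negative degree and every dynamic extension, and we require a whole homogeneous cone to be safe (Definition~\ref{def:main}). In this setting we prove the following.
\begin{itemize}
\item With $n$ independent linear constraints, the smallest closed loop can have more than $2^{n/6-2}$ states, although static linear nonovershooting stabilizers exist at every decay rate (Theorem~\ref{thm:lower}). The worst case is $2^{\Theta(n)}$ (Corollary~\ref{cor:theta}).
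\item Existence has an exact criterion if the safe cone is polyhedral or semialgebraic, or if the plant has one input (Corollary~\ref{cor:criterion}). With one input, a static law of the form used in \cite{PK} works whenever any homogeneous stabilizer does.
\item When the criterion holds, every linear stabilizer can be upgraded to a dynamic homogeneous one. The upgrade retains any prescribed compact subset of the interior of the set of safe initial states (Theorem~\ref{thm:upgrade}).
\end{itemize}

Several ingredients are borrowed. The homogenization formula and the coordinates in which it is analyzed are those of \cite{ZPEP}, \cite{PK}. Gluing by dominant monomials is the idea behind Viro's patchworking \cite{Viro}. Parametric linear programs with exponentially many breakpoints are classical \cite{Murty}; ours rests on the tent-map expansion of a parabola used in \cite{Yar}.

Sections~\ref{sec:problem} and~\ref{sec:prelim} set up the problem. Necessary conditions are derived in Section~\ref{sec:nec} and the controller is designed in Section~\ref{sec:design}. The lower bound is proved in Section~\ref{sec:lower}, which is followed by examples and conclusions.

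\textit{Notation}. $|\cdot|$ is the Euclidean norm; $\interior$ denotes the interior; $\one$ is a vector of ones; vector inequalities are componentwise; for $\sigma>0$ and a square matrix $M$ we write $\sigma^M=e^{M\ln\sigma}$ and $\langle\sigma\rangle=\max\{\sigma,1/\sigma\}$; $a\asymp b$ means that $C^{-1}b\leq a\leq Cb$ for some constant $C$; a set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities.

\section{Problem Statement}\label{sec:problem}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with a safe set $\Sigma\subset\R^n$. The next assumption is in force throughout.

\begin{assumption}
The pair $\{A,B\}$ is controllable, $\operatorname{rank}B=m$, and $\Sigma\neq\R^n$ is a closed convex cone with nonempty interior.
\end{assumption}

A controller of order $k\geq0$ has the form $u=u(x,\xi)$, $\dot\xi=u_c(x,\xi)$, where $\xi\in\R^k$ and both functions are continuous outside the origin. Order zero means static feedback. We write $\eta=(x,\xi)$ and $\pi\eta=x$, and denote the closed loop by $\dot\eta=f(\eta)$.

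A linear dilation is a group $\dn(s)=e^{sG_\dn}$, $s\in\R$, with an anti-Hurwitz generator $G_\dn$. The field $f$ is $\dn$-homogeneous of degree $\mu$ if $f(\dn(s)\eta)=e^{\mu s}\dn(s)f(\eta)$ for all $s$ and $\eta$. A set is a $\dn$-homogeneous cone if every $\dn(s)$ maps it into itself.

\begin{definition}\label{def:main}
A controller of order $k$ is a homogeneous nonovershooting stabilizer for $\Sigma$ if, for some linear dilation $\dn$ in $\R^{n+k}$,
\begin{itemize}
\item[1)] $f$ is $\dn$-homogeneous of some degree $\mu<0$;
\item[2)] the origin is Lyapunov stable and every solution reaches it in finite time;
\item[3)] there is a closed, positively invariant, $\dn$-homogeneous cone $\Omega\subset\Sigma\times\R^k$ with nonempty interior.
\end{itemize}
\end{definition}

The designs of \cite{PK1} and \cite{PK} have these properties, with $k=0$, whenever their homogeneous cone lies in the safe set. Nothing is required of the size or the shape of $\Omega$, so a lower bound on $k$ applies to arbitrarily thin cones.

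The first question is for which triples $(A,B,\Sigma)$ such a stabilizer exists. The second is how large its order has to be.

\section{Dilations and Exponential Motions}\label{sec:prelim}

\subsection{Homogeneous norm}

We use the following facts from \cite{Pol}; see also \cite[Section 3]{PK}. Let $P\succ0$, $PG_\dn+G_\dn^\top P\succ0$ and $\|\eta\|=\sqrt{\eta^\top P\eta}$. For $\eta\neq\zero$, the equation $\|\dn(-\ln r)\eta\|=1$ has a unique solution $r=\|\eta\|_\dn$. With $\|\zero\|_\dn=0$, this function is continuous, proper and smooth outside the origin, and $\|\dn(s)\eta\|_\dn=e^s\|\eta\|_\dn$. The map $\Psi(\eta)=r\,\dn(-\ln r)\eta$, $\Psi(\zero)=\zero$, is a homeomorphism with $\Psi(\dn(s)\eta)=e^s\Psi(\eta)$. Along a differentiable curve outside the origin,
\begin{equation}\label{eq:normder}
\dot r=r^2\,\frac{z^\top P\,\dn(-\ln r)\dot\eta}{z^\top PG_\dn z},\qquad z=\Psi(\eta).
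\end{equation}

\subsection{Exponential motions of the plant}

Let $B^\perp$ be a matrix whose kernel is the range of $B$. A field $f$ that is continuous outside the origin is a closed loop of \eqref{eq:plant} exactly when
\begin{equation}\label{eq:closed}
B^\perp\pi f(\eta)=B^\perp A\pi\eta .
\end{equation}
For $\sigma\in\R$ put
\[
V(\sigma)=\{x\in\R^n: B^\perp(\sigma I+A)x=\zero\}.
\]
Thus $x\in V(\sigma)$ means that $e^{-\sigma t}x$ is a motion of the plant. These are the assignable eigenvectors of \cite{Moore}.

A preliminary linear feedback affects neither \eqref{eq:closed} nor $V(\sigma)$. After such a feedback and a change of coordinates, the plant takes the Brunovsk\'y form \cite{Bru}. We write it as the \emph{chain form}
\begin{equation}\label{eq:chain}
\dot x_{i,j}=-x_{i,j+1}\quad(0\leq j<n_i-1),\qquad \dot x_{i,n_i-1}=u_i,\qquad i=1,\ldots,m .
\end{equation}
Here $V(\sigma)$ is the range of the $n\times m$ matrix $R(\sigma)$ given by $(R(\sigma)w)_{i,j}=\sigma^jw_i$. We denote by $J$ the diagonal matrix that multiplies $x_{i,j}$ by $j$.

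\begin{lemma}\label{lem:linear}
Let $\sigma>0$ and $\zero\neq v\in V(\sigma)$. There is a gain $K$ such that $(A+BK)v=-\sigma v$ and the other $n-1$ eigenvalues of $A+BK$ equal $-2\sigma$. If $v\in\interior\Sigma$, this closed loop has a positively invariant convex cone in $\Sigma$ with nonempty interior.
\end{lemma}

\begin{proof}
Take $K_1$ with $(A+BK_1)v=-\sigma v$. The pair induced on $\R^n/\R v$ is controllable, so its poles can be placed by an additional gain that vanishes on $v$. On the invariant complement of $\R v$, choose a norm $|\cdot|_1$ in which $e^{t(A+BK+\sigma I)}$ is a contraction. The cone $\{cv+q:|q|_1\leq\rho c\}$, with $q$ in this complement, is positively invariant. It lies in $\Sigma$ for small $\rho>0$ if $v\in\interior\Sigma$.
\end{proof}

\subsection{Two conditions on the safe cone}

Let $\Sigma^*=\{h:h^\top x\geq0\ \forall x\in\Sigma\}$, and define the safety margin
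\[
\varrho(x)=\min\{h^\top x: h\in\Sigma^*,\ |h|=1\}.
\]
Then $x\in\interior\Sigma$ if and only if $\varrho(x)>0$. In that case the ball of radius $\varrho(x)$ around $x$ lies in $\Sigma$. Let $\mathcal Q$ be the space of real polynomial vectors $Q$ of degree less than $n$ with $B^\perp(sI+A)Q(s)\equiv\zero$. We consider two conditions.
\begin{itemize}
\item[(L)] $V(\sigma)\cap\interior\Sigma\neq\emptyset$ for every $\sigma>0$.
\item[(S)] There is $\theta\in(0,1)$ such that, for every $\sigma>0$, some $Q_\sigma\in\mathcal Q$ satisfies $h^\top Q_\sigma(s)\neq0$ for all $h\in\Sigma^*\setminus\{\zero\}$ and all complex $s$ with $|s-\sigma|<\theta\sigma$.
\end{itemize}
For a polyhedral cone, (L) is a system of linear inequalities for each $\sigma$. For $m=1$, the space $\mathcal Q$ consists of the constant multiples of $R(s)$. Condition (S) then says that \emph{the invariant zeros of all outputs $h^\top x$, $h\in\Sigma^*\setminus\{\zero\}$, avoid a common open sector around the negative real axis}.

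The set $\Sigma^*\setminus\{\zero\}$ is convex, so $h^\top Q_\sigma(\sigma)$ has one sign on it. We can therefore assume in (S) that $Q_\sigma(\sigma)\in\interior\Sigma$. In particular, (S) implies (L). Factoring $h^\top Q_\tau$ over its zeros gives
\begin{equation}\label{eq:ratio}
2^{-n}\leq\frac{h^\top Q_\tau(\sigma)}{h^\top Q_\tau(\tau)}\leq2^n
\qquad\text{for real $\sigma$ with } |\sigma-\tau|\leq\theta\tau/2 .
\end{equation}

\section{Homogeneous Systems inside a Safe Cone}\label{sec:nec}

A homogeneous closed loop repeats each of its motions at every speed. By averaging one motion we obtain a safe exponential motion for every decay rate, and all of these come from a single orbit of the dilation.

\begin{theorem}\label{thm:nec}
If a homogeneous nonovershooting stabilizer of order $k$ exists, then there are $M\in\R^{(n+k)\times(n+k)}$ and $v\in\R^{n+k}$ such that
\begin{equation}\label{eq:orbit}
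\pi\sigma^Mv\in V(\sigma)\cap\interior\Sigma,\qquad\forall\sigma>0 .
\end{equation}
Moreover, condition {\rm(S)} holds.
\end{theorem}

\begin{proof}
Put $M=G_\dn/\mu$. Then $f(\sigma^M\eta)=\sigma\,\sigma^Mf(\eta)$ and $\sigma^M\Omega=\Omega$. Take a solution $\eta:[0,T]\to\Omega$ that starts in $\interior\Omega$ and first reaches the origin at time $T$. The linear span of $\eta((0,T])$ is closed, so there is a finite representation
\[
\eta(0)=\sum_jc_j\eta(\tau_j),\qquad 0<\tau_j\leq T .
\]
Replacing $\eta(t)$ by the solution $\sigma_1^M\eta(\sigma_1t)$ preserves the $c_j$ and divides $T$ and the $\tau_j$ by $\sigma_1$. Hence we may assume that $\sum_j|c_j|e^{-\tau_j}\leq1/3$. Define
\[
\omega(t)=1-\sum_{j:\,\tau_j\leq t}c_je^{-\tau_j}\in[\tfrac23,\tfrac43],
\qquad v=\int_0^T\omega(t)e^t\eta(t)\,dt .
\]

Fix $\sigma>0$, and let $g(t)=e^t\pi\sigma^M\eta(t)$ and $y=\pi\sigma^Mv=\int_0^T\omega g\,dt$. The curve $g$ lies in $\Sigma$ and starts in $\interior\Sigma$, so $y\in\interior\Sigma$. Homogeneity and \eqref{eq:closed} give $\sigma B^\perp\dot g=B^\perp(\sigma I+A)g$. Since $g(T)=\zero$,
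\begin{equation}\label{eq:tail}
B^\perp(\sigma I+A)\int_t^Tg(\tau)\,d\tau=-\sigma B^\perp g(t).
\end{equation}
It follows that
\[
B^\perp(\sigma I+A)y=-\sigma B^\perp\Big(g(0)-\sum_jc_je^{-\tau_j}g(\tau_j)\Big)=\zero,
\]
which proves \eqref{eq:orbit}.

To prove (S), let $E$ be the span of $g([0,T])$ and $l=\dim E\leq n$. Choose $t_1,\ldots,t_l$ that maximize $|\det(g(t_1),\ldots,g(t_l))|$, computed in $E$. By Cramer's rule, every $g(t)$ is a combination of the $g(t_i)$ with coefficients in $[-1,1]$. Define a linear map $L:E\to E$ by $Lg(t_i)=-\int_{t_i}^Tg\,dt$. By \eqref{eq:tail},
\begin{equation}\label{eq:L}
B^\perp(\sigma I+A)L=\sigma B^\perp\quad\text{on }E .
\end{equation}

The set $Z=\{\int_0^T\phi g\,dt:\|\phi\|_{L^\infty}\leq1\}$ is bounded, convex and symmetric, and it spans $E$. It contains each $Lg(t_i)$, and its elements have coordinates in $[-T,T]$ in the basis $g(t_i)$. Hence $LZ\subset nTZ$, and the spectral radius of $L$ is at most $nT$.

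For $h\in\Sigma^*\setminus\{\zero\}$ put $I_h=\int_0^Th^\top g\,dt>0$. Since $h^\top g\geq0$ and $y\in\frac43Z$,
\[
h^\top y\geq\tfrac23I_h,\qquad |h^\top L^jy|\leq\tfrac43(nT)^jI_h .
\]
For complex $\zeta$ with $|\zeta|<1/(3nT)$, the map $I+\zeta L$ is invertible, and the Neumann series gives
\[
|h^\top(I+\zeta L)^{-1}y|>\tfrac23I_h-\tfrac43I_h\sum_{j\geq1}3^{-j}=0 .
\]
Put $\zeta=s/\sigma-1$ and $Q_\sigma(s)=\operatorname{adj}(I+\zeta L)y$. This polynomial has degree less than $l$, and $h^\top Q_\sigma(s)\neq0$ for $|s-\sigma|<\sigma/(3nT)$. By \eqref{eq:L}, we have $B^\perp(sI+A)=B^\perp(\sigma I+A)(I+\zeta L)$ on $E$. Since $y\in V(\sigma)$, it follows that $Q_\sigma\in\mathcal Q$. The time $T$ does not depend on $\sigma$, so (S) holds.
\end{proof}

\section{Homogeneous Stabilizer with Dynamic Extension}\label{sec:design}

The design reverses Theorem~\ref{thm:nec}. We construct a curve of safe exponential motions that is a finite sum of powers of $\sigma$, and then assign controller states to these powers.

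\subsection{Regular power sums}

\begin{definition}
A continuous curve $y$ on an interval $I\subset(0,\infty)$ is regular if $y(\sigma)\in V(\sigma)\cap\interior\Sigma$ on $I$ and, for some constant $C$,
\begin{equation}\label{eq:doubling}
h^\top y(\tau)\leq C\,h^\top y(\sigma)\quad\text{for all }h\in\Sigma^*\text{ and }\sigma,\tau\in I\text{ with }\tfrac12\leq\tfrac\tau\sigma\leq2 .
\end{equation}
A power sum of length $\ell$ is a function $y(\sigma)=\sum_{\beta\in\mathcal E}y_\beta\sigma^\beta$, where $\mathcal E\subset\R$ has $\ell$ elements, such that $y(\sigma)\in V(\sigma)$ for all $\sigma>0$.
\end{definition}

For a continuous curve in $\interior\Sigma$, inequality \eqref{eq:doubling} is automatic on compact intervals. It only has to be checked near $0$ and near $\infty$. Iterating it shows that a regular curve satisfies
\begin{equation}\label{eq:margin}
\varrho(y(\sigma))\geq c\langle\sigma\rangle^{-a},\qquad\sigma\in I,
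\end{equation}
for some $a,c>0$.

\begin{lemma}\label{lem:glue}
Let $0=\tau_0<\tau_1<\cdots<\tau_r=\infty$. For $i=1,\ldots,r$, let $y^i$ be a power sum that is regular on $I_i=[\tau_{i-1},\tau_i]\cap(0,\infty)$. Then there is a power sum, regular on $(0,\infty)$, whose length is at most the sum of the lengths of the $y^i$.
\end{lemma}

\begin{proof}
Put $\phi_i(\sigma)=\prod_{1\leq j<i}(\sigma/\tau_j)$, so that $\phi_i=\max_j\phi_j$ on $I_i$. We show that $Y=\sum_j\phi_j^\nu y^j$ is regular for large $\nu$.

Choose $\lambda>1$ such that, for all $j$, $y^j(\sigma)\in\interior\Sigma$ whenever $\tau_{j-1}/\lambda\leq\sigma\leq\lambda\tau_j$. Let $\sigma\in I_i$, and call an index $j$ remote if $\sigma$ is outside this range. For a remote index, either $\phi_j/\phi_{j+1}=\tau_j/\sigma<1/\lambda$ or $\phi_j/\phi_{j-1}=\sigma/\tau_{j-1}<1/\lambda$. In both cases
\[
\phi_j(\sigma)/\phi_i(\sigma)\leq\min\{1/\lambda,\ C/\langle\sigma\rangle\},
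\]
with $C$ independent of $\sigma$. By \eqref{eq:margin}, the ratio $|y^j(\sigma)|/\varrho(y^i(\sigma))$ is at most a constant times a power of $\langle\sigma\rangle$. Hence, for large $\nu$ and all $\sigma\in I_i$, the sum of the remote terms of $Y$ has norm at most $\frac12\phi_i^\nu\varrho(y^i(\sigma))$.

The remaining terms lie in $\Sigma$ and include $\phi_i^\nu y^i$. Therefore $Y(\sigma)\in\interior\Sigma$. Near $0$ and near $\infty$ every $j\neq i$ is remote, so that $\frac12\phi_i^\nu h^\top y^i\leq h^\top Y\leq\frac32\phi_i^\nu h^\top y^i$ for $h\in\Sigma^*$. This gives \eqref{eq:doubling}.
\end{proof}

\begin{lemma}\label{lem:exist}
A power sum that is regular on $(0,\infty)$ exists in each of the following cases:
\begin{itemize}
\item[a)] $\Sigma=\{x:Hx\geq0\}$, where $H$ has $p$ nonzero rows, and {\rm(L)} holds;
\item[b)] $\Sigma$ is semialgebraic and {\rm(S)} holds;
\item[c)] $m=1$ and {\rm(S)} holds.
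\end{itemize}
In case a), its length can be taken at most $2n^2\binom{p+m+1}{m+1}$.
\end{lemma}

\begin{proof}
We work in the chain form. In all three cases (L) holds, so every $\sigma_0>0$ has a neighborhood on which $R(\sigma)w\in\interior\Sigma$ for some constant vector $w$. We call such a power sum a local piece. Its length is at most $n$.

a) Let $\Phi(\sigma)=HR(\sigma)$. Its $i$th column has degree less than $n_i$. Thus the matrix $(\Phi,\one)$ has at most $b=\binom{p+m+1}{m+1}$ minors, each of degree at most $n-m$. The minors that do not vanish identically have at most $(n-1)b$ positive roots in total.

Let $I$ be a component of the complement of these roots in $(0,\infty)$, and fix $\sigma_0\in I$. By (L), the system $\Phi(\sigma_0)w\geq\one$ is feasible. It therefore has a basic feasible solution: a square submatrix $\Phi_0$ is invertible at $\sigma_0$, the corresponding entries of $w$ equal $\Phi_0^{-1}\one$, and the other entries vanish. Define $w(\sigma)$ on $I$ by the same formula. By the Schur complement formula, each entry of $\Phi w-\one$ is zero or, up to sign, a minor of $(\Phi,\one)$ divided by $\det\Phi_0$. Its sign is constant on $I$, so $\Phi w\geq\one$ on $I$.

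By Cramer's rule, $y=|\det\Phi_0|\,Rw$ coincides on $I$ with a polynomial of degree at most $n-m$, and $Hy>0$ there. Each entry of $Hy$ is asymptotic to a monomial at $0$ and at $\infty$, and the rows of $H$ generate $\Sigma^*$. Hence \eqref{eq:doubling} holds near $0$ or $\infty$ if that point is an endpoint of $I$.

We use these polynomials away from the roots and local pieces around the roots. This gives at most $2(n-1)b+1\leq2nb$ pieces, each of length at most $n$. Lemma~\ref{lem:glue} applies.

b) By Lemma~\ref{lem:glue} and compactness, it suffices to find regular power sums near $\infty$ and near $0$. We treat $\infty$; the other case is the same with Puiseux expansions at $0$.

The requirement on $Q_\tau$ in (S), together with $Q_\tau(\tau)\in\interior\Sigma$, is a first-order formula over the reals. By semialgebraic choice \cite[Chapter 6]{vdD}, we may take $\tau\mapsto Q_\tau$ semialgebraic. For large $\tau$, its coefficients are then given by convergent Puiseux series. Gaussian elimination on leading terms gives
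\[
Q_\tau(\tau)=\sum_{j=1}^lg_j(\tau)b_j,\qquad g_j(\tau)=\tau^{\alpha_j}(1+o(1)),
\]
with $l\leq n$, constant vectors $b_j$ and distinct exponents $\alpha_j$.

Fix $\lambda>1$ with $\lambda^n\leq1+\theta/2$, and put $y(\sigma)=\sum_{i=1}^lQ_{\lambda^i\sigma}(\sigma)$. By \eqref{eq:ratio}, $y(\sigma)\in V(\sigma)\cap\interior\Sigma$. The matrix $(\sigma^{-\alpha_j}g_j(\lambda^i\sigma))_{i,j}$ tends to the invertible Vandermonde matrix $(\lambda^{i\alpha_j})_{i,j}$. Using \eqref{eq:ratio} again, we obtain
\[
h^\top y(\sigma)\asymp\sum_i|h^\top Q_{\lambda^i\sigma}(\lambda^i\sigma)|\asymp\sum_j|h^\top b_j|\,\sigma^{\alpha_j},
\]
uniformly for $h\in\Sigma^*$ and large $\sigma$. So $y$ is regular near $\infty$.

Write $y=Rw$. The function $w$ is semialgebraic. In view of \eqref{eq:margin}, replacing $w$ by a sufficiently long partial sum of its Puiseux series changes $y(\sigma)$ by at most $\varrho(y(\sigma))/2$ for large $\sigma$. The result is a power sum that is regular near $\infty$.

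c) The function $h^\top R(\sigma)$ has no zero on the connected set $(\Sigma^*\setminus\{\zero\})\times(0,\infty)$. Thus one of the curves $\pm R(\sigma)$ lies in $\interior\Sigma$. A bounded number of applications of \eqref{eq:ratio} gives \eqref{eq:doubling}.
\end{proof}

\subsection{Homogenization of a linear system}

The next lemma uses the formula of \cite{ZPEP}, \cite{PK}, with arbitrary diagonal weights.

\begin{lemma}\label{lem:hom}
Let a matrix $F$ have the simple eigenvalue $-1$ with left eigenvector $w$, and let its other eigenvalues have real parts less than $-1$. Let $\Gamma\subset\{q:w^\top q=1\}$ be a nonempty compact set that is positively invariant under $e^{t(F+I)}$. Let $U$ be a neighborhood of $\Gamma$ and $\Lambda$ a real diagonal matrix. Fix $P\succ0$ with $PF+F^\top P\prec0$, and put $G_\dn=I+\mu\Lambda$.

If $\mu<0$ is sufficiently close to zero, then the field
\begin{equation}\label{eq:field}
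f(\eta)=\sigma^{I+\Lambda}F\sigma^{-\Lambda}\eta,\qquad\sigma=\|\eta\|_\dn^\mu,\qquad f(\zero)=\zero,
\end{equation}
is continuous, smooth outside the origin, $\dn$-homogeneous of degree $\mu$ and globally finite-time stable. It has a closed positively invariant $\dn$-homogeneous cone $\Omega$ with
\[
\Gamma\subset\interior\Omega,\qquad\Omega\subset\{c\,\sigma^\Lambda q:\ c\geq0,\ \sigma>0,\ q\in U\}.
\]
\end{lemma}

\begin{proof}
For small $|\mu|$ we have $PG_\dn+G_\dn P\succeq P$ and $G_\dn+\mu I\succ0$. With $r=\|\eta\|_\dn$, formula \eqref{eq:field} reads $f(\eta)=r^\mu\dn(\ln r)F\dn(-\ln r)\eta$. This gives the homogeneity and the regularity of $f$. For $z=\Psi(\eta)=\sigma^{-\Lambda}\eta$, identity \eqref{eq:normder} yields
\[
\dot r=-\gamma r^{1+\mu},\qquad\dot z=\sigma(F+\mu\gamma\Lambda)z,\qquad\gamma=-\frac{z^\top PFz}{z^\top PG_\dn z}.
\]
The function $\gamma$ lies between two positive constants, uniformly for small $|\mu|$. The first equation proves global finite-time stability.

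While $w^\top z>0$, the point $q=z/w^\top z$ satisfies
\[
\dot q=\sigma\big[(F+I)q+\mu\gamma\,(\Lambda q-(w^\top\Lambda q)q)\big].
\]
On $\ker w^\top$, choose a norm in which $e^{t(F+I)}$ contracts at a rate $\kappa>0$. Let $\delta(q)$ be the distance from $q$ to $\Gamma$ in this norm. Fix $\rho>0$ such that $\Gamma_\rho=\{q:w^\top q=1,\ \delta(q)\leq\rho\}$ lies in $U$.

While $\delta\leq2\rho$, the upper right derivative of $\delta(q(t))$ is at most $\sigma(-\kappa\delta+C|\mu|)$, with $C$ independent of $\mu$. So $q$ cannot leave $\Gamma_\rho$ if $C|\mu|<\kappa\rho$. Therefore
\[
\Omega=\Psi^{-1}\big(\{cq:c\geq0,\ q\in\Gamma_\rho\}\big)
\]
is a closed positively invariant $\dn$-homogeneous cone. It satisfies the second inclusion because $\eta=\sigma^\Lambda z$. As $\mu\to0$, the function $\ln\|\eta\|_\dn$ stays bounded on $\Gamma$, so $\Psi$ tends to the identity uniformly on $\Gamma$. This gives the first inclusion.
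\end{proof}

Formula \eqref{eq:field} preserves integrator chains. If the $i$th equation of $\dot\eta=F\eta$ is $\dot\eta_i=-\eta_j$ and $\Lambda_{jj}=\Lambda_{ii}+1$, then $f_i(\eta)=-\eta_j$ as well.

\subsection{Upgrade of a linear stabilizer}

\begin{theorem}\label{thm:upgrade}
Suppose that a power sum of length $\ell$ is regular on $(0,\infty)$. Let $A+BK$ be Hurwitz, and let $X_0$ be a compact, possibly empty, subset of the interior of
\[
\Sigma_K=\{x:e^{t(A+BK)}x\in\Sigma\ \ \forall t\geq0\}.
\]
Then there is a homogeneous nonovershooting stabilizer of order $2\ell$ whose invariant cone contains $X_0\times\{\one\}$ in its interior. The controller is continuous, and it is smooth outside the origin.
\end{theorem}

\begin{proof}
A change of the time unit only rescales the argument of $V$. So we may assume that $A+BK+I$ is Hurwitz, and then pass to the chain form. Let $Y(\sigma)=\sum_{\beta\in\mathcal E}y_\beta\sigma^\beta$ be the regular power sum.

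The functions $t^\beta$ are linearly independent on $[1,2]$. Hence, for all $h\in\Sigma^*$ and $\sigma>0$,
\[
\sum_\beta|h^\top y_\beta|\sigma^\beta\leq C_1\max_{1\leq t\leq2}|h^\top Y(t\sigma)|\leq C_2\,h^\top Y(\sigma).
\]
Consequently,
\begin{equation}\label{eq:box}
\max_\beta|\xi_\beta-1|\leq\frac1{2C_2}\quad\Longrightarrow\quad
\sum_\beta y_\beta\sigma^\beta\xi_\beta\in\tfrac12Y(\sigma)+\Sigma,\quad\forall\sigma>0 .
\end{equation}

\textit{The extended system.} Choose $\varepsilon>0$ with $X_0-2\varepsilon Y(1)\subset\Sigma_K$. Introduce controller states $\xi_\beta^+,\xi_\beta^-$, $\beta\in\mathcal E$, and define $x'$ by
\begin{equation}\label{eq:split}
x=x'+\varepsilon\sum_\beta y_\beta(\xi_\beta^++\xi_\beta^-).
\end{equation}
We impose the equations
\begin{equation}\label{eq:exo}
\dot\xi^\pm_\beta=-\xi^\pm_{\beta+1}\qquad\text{whenever }\beta,\beta+1\in\mathcal E,
\end{equation}
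and treat the remaining derivatives of $\xi$ as inputs. This is again a system in chain form. By Lemma~\ref{lem:linear}, it has a closed-loop matrix $F_c$ with $F_c\one=-\one$ and all other eigenvalues equal to $-2$.

In the coordinates $(x',\xi)$ put $F=\operatorname{diag}(A+BK,F_c)$. Let $\Lambda$ act on $x'$ as $J$ and multiply $\xi_\beta^\pm$ by $\beta\pm\nu$, where $\nu>0$ is chosen below. The corresponding field \eqref{eq:field} satisfies \eqref{eq:exo} and $B^\perp\dot x'=B^\perp Ax'$.

Set $y_\beta=\zero$ for $\beta\notin\mathcal E$. The identity $B^\perp(\sigma I+A)Y(\sigma)\equiv\zero$ means that $B^\perp y_\beta=-B^\perp Ay_{\beta+1}$ for all real $\beta$. In particular, $B^\perp y_\beta=\zero$ if $\beta+1\notin\mathcal E$, and $B^\perp Ay_\beta=\zero$ if $\beta-1\notin\mathcal E$. Together with \eqref{eq:exo}, this gives
\[
B^\perp\sum_\beta y_\beta\dot\xi_\beta^\pm=B^\perp A\sum_\beta y_\beta\xi_\beta^\pm .
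\]
Thus \eqref{eq:closed} holds in the coordinates $(x,\xi)$, and the field is a closed loop of the plant.

\textit{Safety.} The set
\[
\Gamma'=\{\zero\}\cup\bigcup_{t\geq0}e^{t(A+BK+I)}\big(X_0-2\varepsilon Y(1)\big)
\]
is compact and lies in $\Sigma$. The set $\Gamma=\Gamma'\times\{\one\}$ meets the hypotheses of Lemma~\ref{lem:hom}. Since $\Gamma'+\varepsilon Y(1)\subset\interior\Sigma$, there are a bounded neighborhood $U'$ of $\Gamma'$ and a number $\lambda>1$ such that
\begin{equation}\label{eq:near}
\sigma^JU'+\varepsilon Y(\sigma)\subset\Sigma\qquad\text{for }\langle\sigma\rangle\leq\lambda .
\end{equation}
Let $U$ consist of the points $q=(x',\xi)$ with $x'\in U'$ and $|\xi^\pm_\beta-1|\leq1/(2C_2)$ for all $\beta$. By \eqref{eq:box} and \eqref{eq:split}, the plant state at the point $\sigma^\Lambda q$ belongs to
\[
\sigma^Jx'+\tfrac\varepsilon2(\sigma^\nu+\sigma^{-\nu})Y(\sigma)+\Sigma .
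\]
For $\langle\sigma\rangle\leq\lambda$, this set lies in $\Sigma$ by \eqref{eq:near}, because $\sigma^\nu+\sigma^{-\nu}\geq2$. For $\langle\sigma\rangle>\lambda$, the first term has norm at most $C\langle\sigma\rangle^n$. By \eqref{eq:margin}, the second has margin at least $\frac{c\varepsilon}2\langle\sigma\rangle^{\nu-a}$. For large $\nu$, the set therefore lies in $\Sigma$ for all $\sigma>0$.

Fix such a $\nu$ and apply Lemma~\ref{lem:hom}. The cone $\Omega$ consists of safe states. By \eqref{eq:split}, the set $\Gamma\subset\interior\Omega$ contains $X_0\times\{\one\}$ when it is written in the coordinates $(x,\xi)$.
\end{proof}

\begin{corollary}\label{cor:criterion}
\begin{itemize}
\item[a)] If $\Sigma$ is given by $p$ linear inequalities, then a homogeneous nonovershooting stabilizer exists if and only if {\rm(L)} holds. Its order can be taken at most $4n^2\binom{p+m+1}{m+1}$.
\item[b)] If $\Sigma$ is semialgebraic, then such a stabilizer exists if and only if {\rm(S)} holds.
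\item[c)] If $m=1$, then such a stabilizer exists if and only if {\rm(S)} holds, and it can be taken static.
\end{itemize}
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:nec}. Sufficiency and the bound follow from Lemma~\ref{lem:exist} and Theorem~\ref{thm:upgrade}.

For the static feedback in c), change the signs of $x$ and $u$ if necessary, so that $R(\sigma)$ is regular. By \eqref{eq:box}, $\sigma^Jq\in\Sigma$ for all $\sigma>0$ and all $q$ in a neighborhood $U$ of $\one$. Take $K$ from Lemma~\ref{lem:linear} with $\sigma=1$ and $v=\one$. Apply Lemma~\ref{lem:hom} with $F=A+BK$, $\Gamma=\{\one\}$ and $\Lambda=J-(n-1)I$. The resulting feedback is $u=\|x\|_\dn^{1+\mu}K\dn(-\ln\|x\|_\dn)x$, which is the law of \cite{PK} for a plant in chain form.
\end{proof}

\section{Lower Bound on the Order}\label{sec:lower}

Sampled along a geometric progression of rates, the curve \eqref{eq:orbit} satisfies a linear recurrence of order $n+k$. We first limit the number of sharp plateaus that the ratio of two such sequences can have. Then we construct a cone that forces exponentially many plateaus.

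\subsection{Ratios of recurrent sequences}

\begin{lemma}\label{lem:plateau}
Let $W_1,\ldots,W_{2N}$ be disjoint blocks of $N$ consecutive integers, listed in increasing order. Let $\zeta_1,\ldots,\zeta_{2N}$ be distinct reals. Then there is $\varepsilon_0>0$ such that no sequence
\[
(\alpha_j,\beta_j)^\top=CT^jv,\qquad C\in\R^{2\times N},\quad T\in\R^{N\times N},\quad\det T\neq0,\quad v\in\R^N,
\]
satisfies $|\beta_j-\zeta_l\alpha_j|<\varepsilon_0|\alpha_j|$ for all $l$ and all $j\in W_l$.
\end{lemma}

\begin{proof}
Suppose that such $C,T,v$ exist for every $\varepsilon_0>0$. This is a first-order sentence with real parameters. By the Tarski--Seidenberg principle, it holds in every real closed extension of $\R$. We take the field of real Puiseux series in a positive infinitesimal $t$, and we choose $\varepsilon_0=t$. The algebraic closure of this field is the field of complex Puiseux series. See \cite[Chapter 2]{BPR} for these facts.

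On the latter field put $|a|_*=e^{-\operatorname{ord}a}$, where $\operatorname{ord}a$ is the least exponent of $t$ in $a$, and $|0|_*=0$. This absolute value satisfies $|a+b|_*\leq\max\{|a|_*,|b|_*\}$ and equals $1$ on nonzero complex numbers. The sequence obtained over the Puiseux field satisfies
\begin{equation}\label{eq:infinitesimal}
|\beta_j-\zeta_l\alpha_j|_*<|\alpha_j|_*,\qquad j\in W_l .
\end{equation}

Consider any sequence $(f_j)_{j\in\mathbb Z}$ that obeys a recurrence of order $N'\leq N$ whose characteristic roots all have absolute value $r>0$. Then $f_j=\sum_{i=1}^{N'}c_if_{j-i}$ with $|c_i|_*\leq r^i$. So $|f_j|_*r^{-j}$ is at most the maximum of its $N$ preceding values. The same argument applies to the reversed sequence. Hence the number
\begin{equation}\label{eq:window}
\|f\|_r=\max_{j\in W}|f_j|_*\,r^{-j}
\end{equation}
is the same for all blocks $W$ of $N$ consecutive integers.

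Group the generalized eigenspaces of $T$ according to the absolute value $r$ of the eigenvalue. This splits $\alpha=\sum_r\alpha^{(r)}$ and $\beta=\sum_r\beta^{(r)}$ into at most $N$ parts. For each $r$, the sequences $\alpha^{(r)}$ and $\beta^{(r)}$ obey a common recurrence of the kind just considered. Put $A_r=\max\{\|\alpha^{(r)}\|_r,\|\beta^{(r)}\|_r\}$ and discard the $r$ with $A_r=0$. By \eqref{eq:infinitesimal}, some $r$ remains.

The affine functions $j\mapsto\ln A_r+j\ln r$ have distinct slopes. Their maximum is therefore attained by more than one of them at no more than $N-1$ real points. The convex hulls of the $N$ sets $W_{2i-1}\cup W_{2i}$ are disjoint, so one of them contains no such point. On that interval a single $r$ satisfies $A_rr^j>A_{r'}(r')^j$ for all $r'\neq r$.

For this $i$, let $l\in\{2i-1,2i\}$ and $j\in W_l$. Then $|\alpha_j|_*\leq A_rr^j$, and \eqref{eq:infinitesimal} gives $|\beta_j-\zeta_l\alpha_j|_*<A_rr^j$. The parts of $\beta_j-\zeta_l\alpha_j$ with $r'\neq r$ also have absolute value less than $A_rr^j$. Hence so does the part with index $r$. By \eqref{eq:window},
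\[
\|\beta^{(r)}-\zeta_l\alpha^{(r)}\|_r<A_r,\qquad l=2i-1,\ 2i .
\]
Since $\zeta_{2i-1}\neq\zeta_{2i}$, both $\alpha^{(r)}$ and $\beta^{(r)}$ are real linear combinations of these two sequences. Their norms are therefore less than $A_r$, which contradicts the definition of $A_r$.
\end{proof}

\subsection{A parametric linear program}

Fix an integer $d\geq1$. For $z=(z_0,\ldots,z_d)^\top$ consider the problem
\begin{equation}\label{eq:LP}
(\sigma-2)z_0+\sum_{i=1}^d4^{-i}z_i\to\max,\qquad
z\geq0,\quad z_i\leq2z_{i-1},\quad z_i\leq2-2z_{i-1},\quad i=1,\ldots,d .
\end{equation}
We write its objective as $(c+\sigma e)^\top z$, where $e^\top z=z_0$. We write its constraints as $z\geq0$, $Dz\leq b$, where $D$ has $2d$ rows. The feasible set is a nonempty polytope in $[0,1]^{d+1}$.

\begin{lemma}\label{lem:LP}
For $l=1,\ldots,2^d$ let $\zeta_l=l2^{-d}$. There are disjoint open intervals $I_l\subset(1,\infty)$, with $1+2\zeta_l\in I_l$, such that for $\sigma\in I_l$ every maximizer of \eqref{eq:LP} has $z_0=\zeta_l$.
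\end{lemma}

\begin{proof}
Let $\kappa(t)=t(1-t)$. For $t\in[0,1]$ and $t'=2\min\{t,1-t\}$ we have $4\kappa(t)=t'+\kappa(t')$. The function $t+\kappa(t)$ increases on $[0,1]$. Thus every feasible $z$ satisfies $4\kappa(z_{i-1})\geq z_i+\kappa(z_i)$, and by iteration
\[
\sum_{i=1}^d4^{-i}z_i\leq\kappa(z_0)-4^{-d}\kappa(z_d)\leq\kappa(z_0).
\]
Both inequalities become equalities if $z_0=\zeta_l$ and $z_i=2\min\{z_{i-1},1-z_{i-1}\}$, because then $z_d\in\{0,1\}$.

For $\sigma=1+2\zeta_l$, the objective is therefore at most $\zeta_l^2-(z_0-\zeta_l)^2$, and the value $\zeta_l^2$ is attained. So all maximizers have $z_0=\zeta_l$. The finitely many vertices that are not optimal remain so for nearby $\sigma$, which gives $I_l$.
\end{proof}

\subsection{The exponential bound}

\begin{theorem}\label{thm:lower}
For every $d\geq1$ there are a controllable plant with $n=6d+6$ states and $m=3d+2$ inputs, and an invertible $H\in\R^{n\times n}$, such that the following holds for $\Sigma=\{x:Hx\geq0\}$.
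\begin{itemize}
\item[1)] For every $\sigma>0$, some static linear stabilizer with dominant pole $-\sigma$ has a positively invariant convex cone in $\Sigma$ with nonempty interior.
\item[2)] A homogeneous nonovershooting stabilizer exists.
\item[3)] The order $k$ of every homogeneous nonovershooting stabilizer satisfies
\[
n+k>2^{d-1}=2^{n/6-2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The state consists of $a,a',z'\in\R$, $z\in\R^{d+1}$, $\lambda\in\R^{2d}$ and $q\in\R^{3d+2}$. The dynamics are
\[
\dot a=-a',\qquad\dot z_0=-z',\qquad\dot q_1=-a,\qquad\dot q_i=-q_{i-1},\quad i=2,\ldots,3d+2 .
\]
The derivatives of $a',z',z_1,\ldots,z_d$ and $\lambda$ are the inputs. This plant is in chain form, so it is controllable. The subspace $V(\sigma)$ is given by
\[
a'=\sigma a,\qquad z'=\sigma z_0,\qquad q_i=\sigma^{-i}a .
\]
For $\varepsilon>0$ define $\Sigma$ by
\begin{equation}\label{eq:cone}
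(a,a',z',z,\lambda)\geq0,\qquad
\begin{pmatrix}ab-Dz\\ D^\top\lambda-ac-a'e\\ c^\top z+z'-b^\top\lambda\end{pmatrix}+\varepsilon q\geq0 .
\end{equation}
These are $(3d+4)+(3d+2)=n$ inequalities. Their matrix $H$ is block triangular with diagonal blocks $I$ and $\varepsilon I$, so it is invertible.

On $V(\sigma)$, with $a=1$ and without the term $\varepsilon q$, the system \eqref{eq:cone} reads
\begin{equation}\label{eq:KKT}
z\geq0,\quad\lambda\geq0,\quad Dz\leq b,\quad D^\top\lambda\geq c+\sigma e,\quad(c+\sigma e)^\top z\geq b^\top\lambda .
\end{equation}
By linear programming duality, \eqref{eq:KKT} is feasible, and its solutions are the optimal primal--dual pairs of \eqref{eq:LP}.

Take such a pair. Since $\varepsilon q>0$, the second group of inequalities in \eqref{eq:cone} is strict. Add a small positive number to all entries of $z$ and $\lambda$, keeping $z'=\sigma z_0$. This makes the first group strict too. Hence (L) holds for every $\varepsilon>0$. Lemma~\ref{lem:linear} gives 1), and Corollary~\ref{cor:criterion} gives 2).

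We now choose $\varepsilon$. Put $N=2^{d-1}$. Fix $\rho>1$ so close to $1$ that each of the $2N$ intervals $I_l$ of Lemma~\ref{lem:LP} contains $N$ consecutive integer powers of $\rho$. Let $W_l$ be the block of their exponents, and take $\varepsilon_0$ from Lemma~\ref{lem:plateau}.

Let $\sigma=\rho^j$ with $j\in W_l$, and let $x\in V(\sigma)\cap\interior\Sigma$. Then $a>0$. Since $\sigma>1$, the pair $(z,\lambda)/a$ violates each inequality of \eqref{eq:KKT} by at most $\varepsilon$. By Hoffman's theorem \cite{Hof}, the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. Lemma~\ref{lem:LP} then gives $|z_0/a-\zeta_l|\leq C_j\varepsilon$, with $C_j$ independent of $\varepsilon$ and $x$. Only finitely many $j$ occur, so we can fix $\varepsilon$ such that
\begin{equation}\label{eq:forced}
|z_0-\zeta_la|<\varepsilon_0a\qquad\text{for all }l,\ \ j\in W_l,\ \ x\in V(\rho^j)\cap\interior\Sigma .
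\end{equation}

Suppose that a homogeneous nonovershooting stabilizer with $n+k\leq N$ exists. Take $M$ and $v$ from Theorem~\ref{thm:nec} and put $T=\rho^M$. Let $\alpha_j$ and $\beta_j$ be the components $a$ and $z_0$ of $\pi T^jv$. After padding $T$ with an identity block, this is a sequence of the form considered in Lemma~\ref{lem:plateau}. By \eqref{eq:orbit} and \eqref{eq:forced}, it satisfies the inequalities that the lemma excludes. This proves 3).
\end{proof}

\begin{corollary}\label{cor:theta}
Consider the plants with $n$ states and the cones $\{Hx\geq0\}$, $\det H\neq0$, that admit a homogeneous nonovershooting stabilizer. The largest value of the minimal order over this class is $2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:criterion} with $p=n$ and $m\leq n$ gives the upper bound $8n^24^n$. Theorem~\ref{thm:lower} gives the lower bound for multiples of $6$. Appending up to five single integrators with nonnegative states does not affect its proof.
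\end{proof}

The two remarks below concern controllers that keep only a bounded part of a homogeneous cone safe.

\begin{remark}
The proof of 3) uses \eqref{eq:orbit} only for $\sigma>1$. Let a closed loop $f$ be $\dn$-homogeneous of degree $\mu<0$. Suppose that $f(\eta_0)=-\sigma_0\eta_0$ with $0<\sigma_0\leq1$, and that $\pi\dn(s)\eta_0\in\interior\Sigma$ for $s<0$. With $M=G_\dn/\mu$, the point $\eta=(\sigma/\sigma_0)^M\eta_0$ satisfies $f(\eta)=-\sigma\eta$. Hence $\pi\eta\in V(\sigma)\cap\interior\Sigma$ for $\sigma>1$, and the same bound holds.

This covers the variant in \cite[Section 5]{PK} that is homogeneous only in the unit ball. If the linear loop being upgraded has a pole in $[-1,0)$ with an eigenvector interior to its invariant cone, then the resulting invariant set can be safe only if $n+k>2^{d-1}$.
\end{remark}

\begin{remark}
Finite-time convergence on a bounded safe set does not by itself require a large order. For large $\sigma$, one optimal basis of \eqref{eq:LP} gives a solution of \eqref{eq:KKT} with $z$ constant and $\lambda$ affine in $\sigma$. Add a term $\sigma^{-\beta_i}$ to each entry of $(z,\lambda)$, where the $\beta_i>3d+3$ are non-integers that are distinct modulo $1$. With $a=1$, this defines a power sum of length $n$. It is regular near $\infty$, and its coefficients form a basis of $\R^n$.

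In the coordinates $x=\sum_\beta y_\beta\xi_\beta$, apply Lemma~\ref{lem:hom} to the chains \eqref{eq:exo} with $\Gamma=\{\one\}$ and $\Lambda=\operatorname{diag}(\beta)$. Implication \eqref{eq:box} holds for large $\sigma$. We obtain a static finite-time stabilizer for which the invariant set $\Omega\cap\{\|x\|_\dn\leq r_0\}$ is safe when $r_0$ is small.
\end{remark}

\section{Examples}

\subsection{Unbounded order with four states}

If the number of linear constraints is not limited, then no bound in terms of $n$ exists, already for two inputs. Consider
\[
\dot x_1=-x_2,\qquad\dot x_2=-x_3,\qquad\dot x_3=u_1,\qquad\dot x_4=u_2 .
\]
Fix $N\geq1$. Two sequences $\alpha_j,\beta_j$ with a common linear recurrence of order $N$ depend polynomially on $3N$ parameters. The vectors $(\beta_j/\alpha_j)_{j=1}^{3N+1}$ therefore form a semialgebraic set of dimension at most $3N$, which is nowhere dense. Choose $g\in(0,1)^{3N+1}$ and $\varepsilon>0$ such that no such vector is within $\varepsilon$ of $g$ in every coordinate. Define $\Sigma$ by the $6N+3$ linear inequalities
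\[
x_1\geq0,\qquad|x_4-g_jx_1|\leq\varepsilon x_1+x_3-2^{j+1}x_2+4^jx_1,\qquad j=1,\ldots,3N+1 .
\]
On $V(\sigma)$ with $x_1=1$, they become $|x_4-g_j|\leq\varepsilon+(\sigma-2^j)^2$. Let $2^i$ be the node nearest to $\sigma$. All other nodes are at distance at least $1$ from $\sigma$, so $x_4=g_i$ satisfies the inequalities strictly. Thus (L) holds and a homogeneous nonovershooting stabilizer exists.

At $\sigma=2^j$, the curve \eqref{eq:orbit} has $|x_4/x_1-g_j|\leq\varepsilon$. By the Cayley--Hamilton theorem for $2^M$ and the choice of $g$, we get $4+k>N$. In particular, $27$ linear constraints in $\R^4$ can exclude every static homogeneous nonovershooting stabilizer while admitting a dynamic one.

\subsection{A Lorentz cone}

Condition (L) is not sufficient for curved cones. Consider $\dot x_1=-x_2$, $\dot x_2=-x_3$, $\dot x_3=u$ and
\[
\Sigma=\{x:\ x_1\geq0,\ \ x_1+x_3\geq0,\ \ x_1(x_1+x_3)\geq\alpha x_2^2\},\qquad\alpha>0 .
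\]
Here $R(s)=(1,s,s^2)^\top$, and (L) holds exactly for $\alpha\leq1$.

If $\alpha<1$, then $\operatorname{Re}R(\sigma+\mathrm i\omega)\in\interior\Sigma$ whenever $\omega^2\leq(1-\alpha)\sigma^2$. So (S) holds, and a static homogeneous nonovershooting stabilizer exists.

If $\alpha=1$, then $h=(1+\tau^2,-2\tau,1)^\top\in\Sigma^*$ for every real $\tau$, and $h^\top R(s)$ vanishes at $s=\tau\pm\mathrm i$. So (S) fails. Linear nonovershooting stabilizers exist at every decay rate, but there is no homogeneous one of any order.

\subsection{An exponential cone}

With several inputs, (S) is not sufficient for general convex cones. Consider $\dot x_1=-x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$, and let $\Sigma$ be the closure of $\{x:x_1>0,\ x_3\geq x_1e^{x_2/x_1}\}$. The real part of $Q_\sigma(s)=(1,s,e^{2\sigma})^\top$ lies in $\interior\Sigma$ for $|s-\sigma|<\sigma$, so (S) holds.

Along a safe motion with $x_1(0)>0$ and $x_3\leq C$, the function $\psi=-\ln x_1$ satisfies $\dot\psi\leq\psi+\ln C$. Thus $x_1$ cannot vanish in finite time. The semialgebraicity in Corollary~\ref{cor:criterion} b) therefore cannot be dropped.

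\section{Conclusions}

For polyhedral and semialgebraic safe cones, the eigenvector restriction of the homogeneous nonovershooting design can be replaced by a condition that is necessary and sufficient, provided that dynamic controllers are allowed. With one input, the criterion covers all convex cones and a static feedback is enough. With several inputs and $n$ independent linear constraints, the worst-case order is exponential in $n$, whatever linear dilation and negative degree are used. The proofs do not estimate the parameter $\varepsilon$ in \eqref{eq:cone} or the admissible degree in Theorem~\ref{thm:upgrade}. The exact base of the exponential, and a criterion for static multi-input stabilizers, remain open.

\end{document}
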